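\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Variability of the Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deleting columns from a linear model cannot increase the spectral radius of the
covariance of the estimated coefficients. We determine how far this principle
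extends to convex penalties. For every i.i.d.\ noise distribution of finite
variance, we find the exact worst-case factor by which a convex penalty
multiplies the variance of least squares, and we show that the lasso is the
worst penalty. The factor is $1$ for Gaussian noise and for no other. It is
$32/27$ for Laplace noise, $27/16$ for exponential noise, and infinite exactly
when the noise has no Poincar\'e inequality. With $p$ predictors and kurtosis at
most $\kappa$, the worst factor has order $\min(p,\sqrt{\kappa p})$. In
particular, the lasso can be unbiased and still have order $\sqrt p$ times the
variance of least squares.
\end{abstract}

\noindent\textbf{Keywords:} Regression Models $\cdot$ Bias-Variance Tradeoff
$\cdot$ Lasso $\cdot$ Spectral Radius $\cdot$ Proximal Maps $\cdot$ Poincar\'e
Inequality

\section{Introduction}

A modeler who simplifies a regression accepts a worse fit in return for steadier
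estimates. Barr, Shaw and Sobel \cite{BSS} make this exchange precise. They take
the \textsc{bias} of a model to be its training cost, and its \textsc{variance}
to be the spectral radius of the covariance matrix of its coefficients. By
eigenvalue interlacing, a nested linear model has no more variance than the
saturated one. Although their errors are Gaussian, interlacing needs only that
the errors be uncorrelated with a common variance.

Those authors point out that the \textsc{lasso} has largely taken over the job
of deleting columns, and they expect a similar principle to hold for nearly any
procedure with a measurable complexity. We show that for the lasso the principle
characterizes the normal distribution, and we compute what replaces it for every
other distribution.

\subsection{The Price of a Penalty}

Let $\xi$ be one error, scaled to have variance one. Our main result,
Theorem~\ref{main}, says that the supremum of the ratio of the lasso's variance
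to that of least squares is
\begin{equation}\label{gamma}
\Gamma=\sup_h\ \frac{\var h(\xi)\,\big(\E h'(\xi)\big)^2}{\big(\E h'(\xi)^2\big)^2},
\end{equation}
where $h$ ranges over smooth functions of one variable, and that no convex
penalty has a larger ratio. Theorem~\ref{values} evaluates $\Gamma$.
Theorem~\ref{finite} gives the order of the worst ratio for models of a given
size. With $N$ observations of equal leverage and errors $\pm1$, the principle
holds up to a constant for all convex penalties precisely when $p=O(\sqrt N)$.

\section{The Specification of a Penalized Linear Model}

Throughout, $Y=X\beta+\eps$, where $X\in\R^{N\times p}$ is fixed and has rank
$p$. The coordinates of $\eps$ are independent copies of a variable $\xi$ with
$\E\xi=0$ and, after a change of units, $\E\xi^2=1$. We allow $p=N$; appending a
zero row makes $p<N$ and changes no estimate. We write $M=X(X^TX)^{-1}X^T$,
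$|\cdot|$ for the Euclidean norm, and $\preceq$ for the positive semidefinite
order.

A \textsc{convex penalty} is a fixed proper, lower semicontinuous, convex
function $J:\R^p\to\R\cup\{\infty\}$. Its estimate and its
\textsc{variance ratio} are
\[
\widehat\beta=\argmin_b\Big\{\tfrac12|Y-Xb|^2+J(b)\Big\},\qquad
R=\frac{\lambda_{\max}(\var\widehat\beta)}{\lambda_{\max}\big((X^TX)^{-1}\big)} .
\]
Here $\var\widehat\beta$ is the true sampling covariance. The lasso
[Tibshirani, 1996] \cite{Tib} has $J(b)=\lambda\|b\|_1$ with $\lambda>0$. A
nested model has $J=0$ on a coordinate subspace and $J=\infty$ elsewhere, and
the interlacing argument of \cite{BSS} gives $R\le1$ in that case.

The closest earlier bound comes from the fact that the fitted vector is a
$1$-Lipschitz function of the noise. This fact is used to study Gaussian
regression in [Chatterjee, 2014] \cite{Cha} and [Bellec \& Tsybakov, 2017]
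\cite{BT}. It immediately gives $R\le C_P$, where $C_P$ is the Poincar\'e
constant of $\xi$, and hence $R\le1$ for Gaussian noise. We regard these two
inequalities as known. The equality $C_P=1$ characterizes the normal law
[Borovkov \& Utev, 1984] \cite{BU}, and $C_P<\infty$ is necessary for
dimension-free concentration of all Lipschitz functions [Gozlan et al., 2015]
\cite{GRS}. Variance bounds for Lipschitz functions under heavier tails appear
in [Feng, 2026] \cite{Feng}. These results give no lower bound for the lasso,
whose fits are very special Lipschitz functions, and $C_P$ turns out not to be
the right constant.

For degrees of freedom the picture is different. A convex constraint never
raises them above those of least squares, although they need not be monotone
along the lasso path [Kaufman \& Rosset, 2014] \cite{KR}.

\subsection{Proximal Maps}

For a proper, lower semicontinuous, convex $g$, put
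$\prox_g(y)=\argmin_x\{\frac12|y-x|^2+g(x)\}$. We use two facts from
[Moreau, 1965] \cite{Mor}. The maps $\prox_g$ are exactly the $1$-Lipschitz
gradients of convex functions, and $\mathrm{id}-\prox_g$ is again such a map.

Set $g(Xb)=J(\beta+b)$, and $g=\infty$ off the column space of $X$. Then
$X(\widehat\beta-\beta)=\prox_g(\eps)=\prox_g(M\eps)$. For $u\in\R^p$ and
$v=X(X^TX)^{-1}u$, we have
\begin{equation}\label{contrast}
u^T(\widehat\beta-\beta)=v^T\prox_g(\eps),\qquad |v|^2=u^T(X^TX)^{-1}u .
\end{equation}
Thus a bound $\var(v^T\prox_g(\eps))\le C$ for all unit $v$ implies
$\var\widehat\beta\preceq C(X^TX)^{-1}$, and so $R\le C$.

We also use that variance is lower semicontinuous under convergence in
distribution. This follows from Fatou's lemma and
$\var U=\frac12\E(U-\widetilde U)^2$, with $\widetilde U$ an independent copy.

\section{Bias-Variance under a Convex Penalty}

Least squares minimizes the training cost, so the bias half of the tradeoff
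holds for every penalty. Only the variance is in question.

\begin{definition}
Let $\cH$ be the space of $C^2$ functions $h:\R\to\R$ with $h'$ and $h''$
bounded. We abbreviate $\E h(\xi)$ to $\E h$, and similarly for other moments.
The constant $\Gamma\in[1,\infty]$ is the supremum \eqref{gamma} over $h\in\cH$
with $\E h'^2>0$. The constant $C_P$ is the least $C$ such that
$\var h\le C\,\E h'^2$ on $\cH$, or $\infty$ if there is none.
\end{definition}

We need the following theorem of [Dines, 1941] \cite{Din}. Convexity involves
two vectors at a time, so the space may have infinite dimension.

\begin{theorem}[Dines]
If $q_1,q_2$ are quadratic forms on a real vector space, then the range of
$(q_1,q_2)$ is a convex cone in $\R^2$. \qed
\end{theorem}

\begin{claim}\label{mult}
If $\Gamma<\infty$, there is $\alpha\ge0$ such that
\[
\var h\le\Gamma t^2+\alpha\,\E(h'^2-th')\qquad\text{for all }h\in\cH,\ t\in\R .
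\]
\end{claim}

\begin{proof}
This is the usual S-lemma argument. On $\cH\times\R$, let
$q_1=\var h-\Gamma t^2$ and $q_2=\E(th'-h'^2)$. If $q_2>0$, then
$t\,\E h'>\E h'^2>0$, and therefore
\[
\var h\le t^2\,\frac{\var h\,(\E h')^2}{(\E h'^2)^2}\le\Gamma t^2 .
\]
So the range of $(q_1,q_2)$ misses the open positive quadrant. Separating these
convex sets gives $\alpha_1,\alpha_2\ge0$, not both zero, with
$\alpha_1q_1+\alpha_2q_2\le0$ everywhere. At $h(x)=x/2$ and $t=1$ we have
$q_2>0$, so $\alpha_1>0$. Take $\alpha=\alpha_2/\alpha_1$.
\end{proof}

\begin{claim}\label{upper}
Every proximal map $T$ and unit vector $v$ satisfy $\var(v^TT(\eps))\le\Gamma$.
\end{claim}

\begin{proof}
Assume $\Gamma<\infty$. Convolving $T$ with a smooth probability density of small
compact support changes it by a uniformly small amount. The result is still a
$1$-Lipschitz gradient of a convex function. So we may assume that $T$ is smooth
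with bounded first and second derivatives.

The Jacobian $D$ of $T$ is symmetric and $0\preceq D\preceq I$, whence
$D^2\preceq D$. For $f=v^TT$ this says $|\nabla f|^2\le v^T\nabla f$. Let
$\var_i$ denote variance in $\eps_i$ alone. The Efron--Stein inequality
\cite{BLM} and Claim~\ref{mult}, with $t=v_i$ in coordinate $i$, give
\[
\var f\le\sum_i\E\var_if
\le\Gamma|v|^2+\alpha\,\E\big(|\nabla f|^2-v^T\nabla f\big)\le\Gamma. \qedhere
\]
\end{proof}

\section{Comparing variances of the lasso and least squares}

The matching lower bound has two parts. We construct proximal maps whose
variance approaches $\Gamma$, and then show that the lasso can imitate any
proximal map.

The first part uses the sums $\sum h(\eps_i)$ and the central limit theorem, as
does \cite{GRS}. The new difficulty is to produce such a sum from a convex
program. We use the fact that the surface $\sum h(y_i)=0$ is nearly flat in high
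dimension, so that projection onto it is nearly a proximal map.

\begin{claim}\label{lower}
Let $h\in\cH$ with $\E h'^2>0$. There are proximal maps $T_n$ on $\R^n$ and unit
vectors $v_n$ such that
\[
\liminf_{n\to\infty}\var\big(v_n^TT_n(\eps)\big)\ge
\frac{\var h\,(\E h')^2}{(\E h'^2)^2}.
\]
\end{claim}

\begin{proof}
Assume $\E h=0$. Put $F(y)=n^{-1/2}\sum_ih(y_i)$, $K=n^{1/4}$ and
$\rho=2\|h''\|_\infty n^{-1/4}$, with $n$ so large that $\rho\le1$. Define
\[
G(x)=\frac\rho2|x|^2+\frac K{1+\rho}\,\big|F\big((1+\rho)x\big)\big| .
\]
Without the absolute value, the second term has a Hessian of norm at most
$K(1+\rho)n^{-1/2}\|h''\|_\infty\le\rho$. So $G$ is the maximum of two $C^2$
convex functions. Let $T_n=\mathrm{id}-\prox_G$ and $v_n=n^{-1/2}\one$.

Write $s=(1+\rho)\prox_G(\eps)$. The optimality condition for $\prox_G$ is
\[
s=\eps-\theta\nabla F(s),\qquad|\theta|\le K,\qquad
\theta=K\sgn F(s)\ \text{ if }F(s)\ne0 .
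\]
In particular $\max_i|s_i-\eps_i|\le\|h'\|_\infty n^{-1/4}$. By the mean value
theorem,
\[
F(\eps)=F(s)+\theta D_n,\qquad D_n=\frac1n\sum_ih'(\eps_i)^2+O(n^{-1/4}),
\]
with a deterministic bound on the error. Now $D_n\to\E h'^2>0$ in probability,
and $F(\eps)$ converges in law to $\mathcal N(0,\var h)$. Hence $|F(\eps)|<KD_n$
with probability tending to one. On that event $F(s)=0$, since otherwise
$|F(\eps)|=|F(s)|+KD_n$. Thus $\theta=F(\eps)/D_n$ on that event. Finally,
\[
v_n^TT_n(\eps)=\frac1{1+\rho}\Big(\rho\,v_n^T\eps+\frac\theta n\sum_ih'(s_i)\Big).
\]
Here $\rho\,v_n^T\eps\to0$ and $n^{-1}\sum h'(s_i)\to\E h'$ in probability. So the
limit law is normal with the stated variance, and lower semicontinuity finishes
the proof.
\end{proof}

The second part passes through least squares on a simplex, whose connection with
the constrained lasso is described in [Jaggi, 2013] \cite{Jag}. In our setting
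every added row brings its own noise, the design must have full rank, and the
variance must appear in the spectral radius.

\begin{claim}\label{universal}
Let $\prox_g$ be a proximal map on $\R^n$, let $|v|=1$, and let
$0<V<\var(v^T\prox_g(\eps))$. Then some lasso problem $(X,\beta,\lambda)$ with
the same noise distribution has $R>V$.
\end{claim}

\begin{proof}
Given a full-rank $X$, a number $\lambda>0$ and any $\ell\in\R^p$, choose
$\beta=(X^TX)^{-1}(\lambda\one-\ell)$. Up to a term free of $b$, the lasso
objective is then
\begin{equation}\label{normal}
\tfrac12|\eps-Xb|^2+\ell^Tb+2\lambda\sum_jb_j^-,\qquad b_j^-=\max(-b_j,0).
\end{equation}
So we are free to prescribe the linear term $\ell$.

\textsc{Discretization.} Let $y_1,y_2,\dots$ be dense in $\R^n$, and put
$x_j=\prox_g(y_j)$ and $\gamma_j=g(x_j)$. Let $A$ have columns $x_1,\dots,x_m$,
let $S$ be the probability simplex in $\R^m$, and set
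\[
g_m(x)=\min\{\gamma^Tb:\ b\in S,\ Ab=x\},\qquad\min\emptyset=\infty .
\]
By convexity $g_m\ge g$, with equality at $x_1,\dots,x_m$. Hence
$\prox_{g_m}(y_j)=x_j$ for $j\le m$. All these maps are $1$-Lipschitz, so
$\prox_{g_m}\to\prox_g$ pointwise. Fix $m$ with $\var(v^T\prox_{g_m}(\eps))>V$.
Adding a constant to $g$, we may assume $\gamma_1,\dots,\gamma_m\ge0$.

\textsc{Enforcing the simplex.} In \eqref{normal} take
\[
X_k=\begin{bmatrix}A\\ k\one^T\\ k^{-1}I_m\end{bmatrix},\qquad
\lambda=k,\qquad\ell=\gamma-k^2\one ,
\]
and call the three blocks of noise $\eps,\eps',\eps''$. With
$Q(b)=\frac12|\eps-Ab|^2+\gamma^Tb$, the lasso estimate $b^k$ minimizes
\[
Q_k(b)=Q(b)+\tfrac12\big(\eps'-k(\one^Tb-1)\big)^2
+\tfrac12|\eps''-b/k|^2+2k\sum_jb_j^- .
\]
Fix the noise, and let $b^\circ$ minimize $Q$ on $S$. Comparison with
$(1+\eps'/k)b^\circ$ gives
\begin{equation}\label{limsup}
\limsup_kQ_k(b^k)\le Q(b^\circ)+\tfrac12|\eps''|^2 .
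\end{equation}
Since $\gamma^Tb\ge-\|\gamma\|_\infty\sum_jb_j^-$, it follows that
$\sum_j(b^k_j)^-\to0$ and $\one^Tb^k\to1$. So $(b^k)$ is bounded and its limit
points lie in $S$. By \eqref{limsup} they minimize $Q$ on $S$, and therefore
$Ab^k\to\prox_{g_m}(\eps)$. Fix a large $k$, and write $X=X_k$,
$\widehat\beta=b^k$ and $w=(v,0,0)$. Then $V_1:=\var(w^TX\widehat\beta)>V$.

\textsc{Making the contrast a coefficient.} For $L,\eta>0$, add one coefficient
$b_0$ and one observation, with noise $\eps_0$. The new design is the injective
linear map
\[
(b,b_0)\mapsto(Xb,z),\qquad z=(b_0/L-w^TXb)/\eta .
\]
Keep $\lambda$, and prescribe the linear term $\ell^Tb-tz$. The new objective is
the old one plus $\frac12(\eps_0-z)^2-tz+2\lambda b_0^-$. Without the last term,
its minimizer is
\[
b=\widehat\beta,\qquad b_0=L\big(w^TX\widehat\beta+\eta\eps_0+\eta t\big).
\]
For fixed noise and large $t$ this $b_0$ is positive, so the same point
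minimizes the whole objective. Applying lower semicontinuity to
$\widehat\beta_0-L\eta t$ gives
$\liminf_{t\to\infty}\var\widehat\beta_0\ge L^2V_1$.

In the new design, least squares estimates $b$ as before, and estimates $b_0$ by
$L(w^TMY+\eta Y_0)$. The spectral radius of its covariance is at most the trace,
which is at most $\operatorname{tr}(X^TX)^{-1}+L^2(1+\eta^2)$. Taking $\eta$
small, then $L$ large, then $t$ large, we obtain $R>V$.
\end{proof}

Equation \eqref{contrast} and Claims~\ref{upper}, \ref{lower} and
\ref{universal} together establish the main result.

\begin{theorem}\label{main}
Fix any noise distribution with mean zero and variance one. If $\Gamma<\infty$,
then every design, every $\beta$ and every convex penalty satisfy
\[
\var\widehat\beta\preceq\Gamma\,(X^TX)^{-1}.
\]
Whether or not $\Gamma$ is finite, the lasso satisfies
\[
\sup_{X,\beta,\lambda}\
\frac{\lambda_{\max}(\var\widehat\beta)}{\lambda_{\max}\big((X^TX)^{-1}\big)}=\Gamma ,
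\]
where $X$ ranges over full-rank designs of all sizes $p<N$. \qed
\end{theorem}

\section{Particular Noise Distributions}

The quotient in \eqref{gamma} is unchanged by scaling $h$. When $\E h'\neq0$ we
can scale so that $\E h'^2=\E h'$, and the quotient is then $\var h$. With $u=2h$
this gives
\begin{equation}\label{sphere}
\Gamma=\tfrac14\sup\{\var u:\ u\in\cH,\ \E(u'-1)^2=1\}.
\end{equation}
Likewise $C_P=\sup\{\var k: k\in\cH,\ \E k'^2=1\}$. (If some $h$ has
$\E h'^2=0<\var h$, the functions $x+th(x)$ show that both sides of both
identities are infinite.) Put $u(x)=x\pm k(x)$ in \eqref{sphere}. The better
sign gives a lower bound and the triangle inequality gives an upper bound:
\begin{equation}\label{sandwich}
\tfrac14(1+C_P)\le\Gamma\le\tfrac14\big(1+\sqrt{C_P}\big)^2 .
\end{equation}

\begin{enumerate}
\item \textsc{Gaussian.} Here $C_P=1$ \cite{BLM}, so $\Gamma=1$. Conversely,
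suppose $\Gamma=1$. Then $h(x)=x$ maximizes \eqref{gamma}. The derivative of the
quotient at this point in the direction $k\in\cH$ is
$2\,\E(\xi k(\xi)-k'(\xi))$, and it must vanish. This is Stein's identity. With
$k(x)=\cos\omega x$ and $k(x)=\sin\omega x$, it shows that the characteristic
function solves $\varphi'(\omega)=-\omega\varphi(\omega)$. So $\xi$ is Gaussian.

\item \textsc{Gaps and heavy tails.} If the support of $\xi$ is not an interval,
a smooth step inside a gap shows that $C_P=\infty$. For Student's $t$, a smooth
step from $0$ to $1$ across $[s,2s]$, with slope at most $2/s$, has
$\var h/\E h'^2\to\infty$ as $s\to\infty$. In both cases $\Gamma=\infty$.

\item \textsc{Laplace and exponential.} We work with the densities
$\pi(x)=\frac12e^{-|x|}$ on $\R$ and $\pi(x)=e^{-x}$ on $(0,\infty)$, and divide
\eqref{sphere} by their variances, $2$ and $1$. Both satisfy
$\E(k-k(0))^2\le4\,\E k'^2$ [Bobkov \& Ledoux, 1997] \cite{BL}. Approximating
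$u'$ in $L^2(\pi)$, we may therefore allow every locally absolutely continuous
$u$ in \eqref{sphere}. Consider
\[
\begin{array}{lccc}
 & u(x) & \alpha & \var u\\[2pt]
\text{Laplace} & \frac{16}3\sgn(x)\,(e^{|x|/4}-1) & 16/3 & 256/27\\[3pt]
\text{exponential} & 3e^{x/3}-\frac92 & 9/2 & 27/4 .
\end{array}
\]
In both cases direct integration gives
\[
\E u=0,\qquad\E(u'-1)^2=1,\qquad
\int_x^\infty u\,\pi=\alpha\,(u'(x)-1)\,\pi(x).
\]
By Fubini's theorem, $\cov(u,k)=\alpha\,\E[(u'-1)k']$ whenever
$\E k'^2<\infty$. If $u+k$ also meets the constraint in \eqref{sphere}, then
$2\,\E[(u'-1)k']=-\E k'^2$. Since $\alpha>4$,
\[
\var(u+k)=\var u-\alpha\,\E k'^2+\var k\le\var u .
\]
So $u$ is the maximizer.
\end{enumerate}

We collect these conclusions.

\begin{theorem}\label{values}
The inequality $R\le1$ holds for all lasso problems if and only if the noise is
Gaussian. It holds with some finite constant in place of $1$ if and only if
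$C_P<\infty$. The best constant is $32/27$ for Laplace noise and $27/16$ for
centered exponential noise. \qed
\end{theorem}

For comparison, the known bound $R\le C_P$ gives $2$ and $4$ for these two laws.

\section{Models of a Given Size}

When $\Gamma=\infty$, the question becomes how fast $R$ can grow. Suppose
$\E\xi^4\le\kappa$, so that $\kappa\ge1$. The answer depends on the
\textsc{leverages} $M_{ii}$ through
\[
\Delta=\Big(\kappa\sum_iM_{ii}^2\Big)^{1/2}\le\sqrt{\kappa p}.
\]

\subsection{A Bound in Terms of Leverage}

We begin with random signs. The proof uses the sequential coupling of
[Marton, 1996] \cite{Mar} and the passage from transport to exponential moments
of [Bobkov \& G\"otze, 1999] \cite{BG}.

\begin{claim}\label{cube}
Let $A$ have columns $a_1,\dots,a_N$ and operator norm $L$, and put
$\delta=(\sum_i|a_i|^4)^{1/2}$. If $f$ is $1$-Lipschitz, $\eta$ is uniform on
$\{-1,1\}^N$ and $0<\tau\le1$, then
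\[
\var f(A\eta)\le(1+11\tau)L^2+11\tau^{-3/2}\delta .
\]
\end{claim}

\begin{proof}
Assume $A\ne0$, and put $F(\eta)=f(A\eta)-\E f(A\eta)$. For $t>0$, let $\eta'$
have density $e^{tF}/\E e^{tF}$ with respect to the uniform law. Set
$u_i=\E(\eta_i'\mid\eta_1',\dots,\eta_{i-1}')$ and $s=(\E|u|^2)^{1/2}$. The chain
rule for relative entropy and Pinsker's inequality give
\[
t\,\E F(\eta')-\log\E e^{tF(\eta)}\ge s^2/2 .
\]
Couple the two vectors by $\eta_i=\sgn U_i$ and $\eta_i'=\sgn(U_i+u_i)$, with
$U_i$ independent and uniform on $[-1,1]$. Then $\zeta_i=\eta_i'-\eta_i-u_i$ are
martingale differences with $\E\zeta_i^2\le2\,\E|u_i|$. Hence
$\E|A\zeta|^2\le2\sum_i|a_i|^2\E|u_i|\le2\delta s$. For every $w>0$ we get
\[
\E F(\eta')\le\E|Au|+\E|A\zeta|\le Ls+\sqrt{2\delta s}\le(L+w)s+\frac\delta{2w}.
\]
Maximizing over $s$ yields $\log\E e^{tF}\le t^2B/2$, where
$B=(L+w)^2+\delta/(wt)$. The same holds for $-F$, so
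\[
1+\tfrac12t^2\var F\le\E\cosh(tF)\le e^{t^2B/2}.
\]
Choose $D=(L^2+\tau^{-5/2}\delta)^{1/2}$, $w=\tau D$ and $t=\sqrt\tau/(2D)$. Then
$B\le L^2+5\tau D^2\le6D^2$ and $t^2B/2\le\tau$. Since $e^x-1\le(1+\tau)x$ on
$[0,\tau]$, we conclude that $\var F\le(1+\tau)B\le L^2+11\tau D^2$.
\end{proof}

\begin{claim}\label{leverage}
If $f$ is $1$-Lipschitz, then
$\var f(M\eps)\le\min\{p,\ 1+44\max(\Delta^{2/5},\Delta)\}$.
\end{claim}

\begin{proof}
The first bound holds because $\E|M\eps|^2=p$. For the second, let
$\widetilde\eps$ be an independent copy of $\eps$, and put
$m=(\eps+\widetilde\eps)/2$ and $d=(\eps-\widetilde\eps)/2$. Let
$\Phi(\eta)=f(Mm+\sum_i\eta_id_iMe_i)$, with independent uniform signs $\eta_i$.
Exchanging $\eps_i$ with $\widetilde\eps_i$ preserves the joint law, so
\[
\var f(M\eps)=\tfrac12\E\big(\Phi(\eta)-\Phi(-\eta)\big)^2\le2\,\E\var_\eta\Phi .
\]
Apply Claim~\ref{cube} with $a_i=d_iMe_i$. We have $|Me_i|^2=M_{ii}$,
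$\E d_i^2=\frac12$ and $\E d_i^4\le(\kappa+3)/8\le\kappa/2$. Thus
$\E\delta\le\Delta/\sqrt2$. The matrix $\sum_ia_ia_i^T$ has mean $M/2$, and its
mean squared Frobenius distance from $M/2$ is
$\sum_i\var(d_i^2)M_{ii}^2\le\Delta^2/2$. So $\E L^2\le\frac12+\Delta/\sqrt2$,
and
\[
\var f(M\eps)\le(1+11\tau)(1+\sqrt2\Delta)+11\sqrt2\,\tau^{-3/2}\Delta
\le1+11\tau+33\tau^{-3/2}\Delta .
\]
Take $\tau=\min(1,\Delta^{2/5})$.
\end{proof}

\subsection{A Design of Large Variance}

A lasso with one column per observation performs Huber regression; see
[She \& Owen, 2011] \cite{SO}. Our example exploits the instability of Huber's
estimate when the data have a gap.

Let $p=n+1\ge2$, $0<a\le1$ and $\bar a=\sqrt{1-a^2}$. Index the rows by
$0,\dots,n$ and take
\begin{equation}\label{design}
X=\begin{bmatrix}a&0\\ \bar a\,n^{-1/2}\one&I_n\end{bmatrix},\qquad
J(\theta,b_1,\dots,b_n)=\lambda|\theta|+\sum_{i=1}^n\phi(b_i),
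\end{equation}
with $\lambda\ge0$ and $\phi$ a convex penalty on $\R$. All columns have length
one. The least eigenvalue of $X^TX$ is $1-\bar a\ge a^2/2$, so
$R\ge\frac12a^2\var\widehat\theta$.

Put $\psi=\mathrm{id}-\prox_\phi$. Minimizing over $b_1,\dots,b_n$ leaves
$\lambda|\theta|$ plus a strictly convex function of $\theta$ with derivative
$-H(\theta)$, where
\[
H(\theta)=a(Y_0-a\theta)+\frac{\bar a}{\sqrt n}\sum_{i=1}^n
\psi\Big(Y_i-\frac{\bar a\theta}{\sqrt n}\Big).
\]
Suppose that, for some $r>0$,
\begin{equation}\label{flat}
a^2=\frac1{2r\sqrt n},\qquad
\psi=\frac z2\ \text{ on }[z-r,z+r]\ \text{ for each possible value $z$ of }
Y_1,\dots,Y_n .
\end{equation}
Then $H(\theta)=H(0)-a^2\theta$ whenever $|a^2\theta|\le\frac12$. Let
$\soft(x)=\sgn(x)\max(|x|-\lambda,0)$. If $|\soft H(0)|\le\frac12$, then
$a^2\widehat\theta=\soft H(0)$. Otherwise, by convexity, $a^2\widehat\theta$ lies
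beyond the corresponding endpoint of $[-\frac12,\frac12]$. Writing $\clip$ for
truncation to this interval, we have $\clip(a^2\widehat\theta)=\clip\soft H(0)$
in every case. Truncation does not increase variance, so
\begin{equation}\label{example}
R\ge r\sqrt n\,\var\big(\clip\soft H(0)\big).
\end{equation}

The centered variable
\[
W=H(0)-\E H(0)=a\eps_0+\frac{\bar a}{2\sqrt n}\sum_{i=1}^n\eps_i
\]
has variance in $[\frac14,1]$. Suppose $\E W^4\le5$. H\"older's inequality then
bounds $\E W^+=\E W^-=\frac12\E|W|$ below by a positive absolute constant. By the
Paley--Zygmund inequality, there is an absolute $c_0\in(0,\frac12)$ such that
each of $W\ge c_0$ and $W\le0$ has probability at least $c_0$. If also
$\E H(0)=\lambda$, then $\clip\soft H(0)$ is at least $c_0$ on the first event
and at most $0$ on the second. Under these two conditions, \eqref{example} gives
\begin{equation}\label{example2}
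R\ge c_0^4\,r\sqrt n .
\end{equation}
We make three choices, defining $a$ by \eqref{flat} each time.

\begin{enumerate}
\item \textsc{Pure noise.} Let the errors be random signs, and take $\beta=0$,
$\lambda=r=\frac12$ and $\phi=\lambda|\cdot|$. This is a lasso, and $\psi$ is
truncation to $[-\lambda,\lambda]$, so \eqref{flat} holds. Here $H(0)$ converges
in law to $\mathcal N(0,\frac14)$, so the variance in \eqref{example} has a
positive limit. The lasso is an odd function of $Y$, so $\E\widehat\beta=0$.

\item \textsc{Large kurtosis.} A standardized two-point law whose values are
$G\ge2$ apart has fourth moment $G^2-3$. Take $G^2=3+\min(\kappa,n)$,
$\lambda=r=G/4$ and $\phi=\lambda|\cdot|$. Since $X$ is invertible, we can choose
$\beta$ so that $Y_1,\dots,Y_n$ take the values $\pm G/2$ and $\E H(0)=\lambda$.
Then \eqref{flat} holds, $a^4\le1/n$, and $\E W^4\le3+n(a^4+\frac1{16n})\le5$. By
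\eqref{example2}, $R\ge\frac14c_0^4\min(n,\sqrt{\kappa n})$.

\item \textsc{Equal leverages.} For $m\le n$, repeat each row of \eqref{design}
$m$ times and divide by $\sqrt m$. Now $N=pm$, every leverage is $1/m$, and
$X^TX$ is unchanged. With sign errors and $\beta=0$, the estimate is that of
\eqref{design} with each error replaced by $m^{-1/2}$ times a sum of $m$ signs.
These sums lie on a grid of spacing $4r$, where $r=1/(2\sqrt m)$. Define $\psi$
by \eqref{flat} around each grid point, and give it slope one in between. Then
$\mathrm{id}-\psi$ is nondecreasing and $1$-Lipschitz, so it equals $\prox_\phi$
for some $\phi$. Take $\lambda=0$. As $W$ is a weighted sum of signs,
$\E W^4\le3$, and \eqref{example2} gives $R\ge\frac12c_0^4\sqrt{n/m}$. For $m>n$
we have $p/\sqrt N\le1$, and $J=0$ on any such repeated design gives $R=1$.
\end{enumerate}

These examples, Claim~\ref{leverage} and \eqref{contrast} prove the following.

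\begin{theorem}\label{finite}
If $\E\xi^4\le\kappa$, then every design, every $\beta$ and every convex penalty
satisfy
\[
\var\widehat\beta\preceq
\min\big\{p,\ 1+44\max(\Delta^{2/5},\Delta)\big\}\,(X^TX)^{-1}.
\]
In particular $R\le\min(p,45\sqrt{\kappa p})$. Conversely, there is an absolute
constant $c>0$ with these properties.
\begin{enumerate}
\item For sign errors, $\beta=0$ and all large $p$, some lasso with unit-length
columns has $\E\widehat\beta=\beta$ and $R\ge c\sqrt p$.
\item For all $p\ge2$ and $\kappa\ge1$, some lasso with unit-length columns and
some noise with $\E\xi^4\le\kappa$ have $R\ge c\min(p,\sqrt{\kappa p})$.
\item For sign errors, $p\ge2$ and $N$ a multiple of $p$, some design with all
leverages equal to $p/N$ and some convex penalty have
$R\ge c\,p/\sqrt N$. Here $\Delta=p/\sqrt N$ for $\kappa=1$. \qed
\end{enumerate}
\end{theorem}

\subsection{A Closing Remark}

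On every data set, the lasso has an $\ell^1$ norm no larger than that of least
squares and a training cost no smaller. Under any non-Gaussian noise it can
nevertheless have the larger variance. The extension anticipated in \cite{BSS}
therefore fails when complexity is measured by the $\ell^1$ norm.
Theorem~\ref{finite} restores it up to a factor $1+o(1)$ when the leverages are
$O(p/N)$ and $\kappa p^2=o(N)$. In that regime one may also argue by normal
approximation in Wasserstein distance, in the spirit of [Bonis, 2020]
\cite{Bon}, and we do not claim that the exponent $2/5$ is optimal.

Our lower bounds are worst-case statements. They use ill-conditioned designs and
a tuning parameter fixed in advance. The third example uses a penalty other than
the lasso, and we leave open whether the lasso itself reaches order $p/\sqrt N$
on designs with small, equal leverages.

\end{document}
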